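# Sharpe Ratio Diversification in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling $N$ independent and identical risks multiplies their Sharpe ratio by $\sqrt N$. We ask what replaces this law when one decision-maker operates $N$ independent copies of a Markov decision process (MDP) and risk is the steady-state variance of the total reward. The answer is governed by the *neutral discount factors* of a single copy: the complex numbers $z$, $|z|\le1$, at which all actions are equally good. For every ergodic MDP, we give a single-copy formula for $\lim\psi_N/\sqrt N$, where $\psi_N$ is the optimal Sharpe ratio of the pool. For positive transition probabilities and nonconstant rewards, this limit is finite if and only if a neutral factor lies in the open unit disc. If the neutral factors lie on the unit circle and have largest order $m$, then $\psi_N=\Theta(N^{m/(2m-1)})$, and every $m\ge1$ occurs. If there is none, the growth is linear or exponential for rational rewards. For almost every reward function it is $N^{k+o(1)}$, provided that the number $k$ of alternative actions is at least two. Discounting produces a continuum of further exponents.

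## 1. Introduction

Diversification is the most basic way to improve a reward-risk ratio (Markowitz 1952). The means and variances of independent rewards add, so the Sharpe ratio (Sharpe 1966) of $N$ independent copies of a reward is $\sqrt N$ times that of one copy. The same holds for controlled systems that are managed separately. A central manager, however, can use the actions of some systems to offset the fluctuations of others. Each such action changes future states, and so creates new fluctuations to be offset. This paper determines how much can be gained.

The Sharpe ratio of a single MDP is well studied. Sobel (1985) maximizes it by parametric linear programming. Filar et al. (1989) and Huang and Kallenberg (1994) treat related criteria by mathematical programming. Xia (2016) introduces a pseudo mean, which turns steady-state variance into an ordinary cost. Ma et al. (2025) combine it with Dinkelbach's transform and obtain globally convergent policy iterations for the Sharpe ratio in average and discounted MDPs. Hu and Xia (2025) compute local equilibria for teams that share a mean-variance objective. These methods apply to a pool of any fixed size, but they do not describe how its optimum depends on that size.

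Large pools are usually analyzed through a mean-field limit (Weber and Weiss 1990, Gast et al. 2012). Gast et al. (2024) show that local linearity and randomized rounding can give exponentially small optimality gaps in restless bandits. Those results concern expected rewards, whereas the denominator of the Sharpe ratio consists of the fluctuations that the limit removes.

The closest ideas come from linear control. Unstable zeros limit the performance of minimum-variance regulators (Åström 1970, Peterka 1972). Bušić and Meyn (2014) study when the linearized mean-field model of a Markov population has no such zeros. In finance, Shiller (1981) bounds the innovations of a present value by the variance of its cash flow. Our first lower bound on variance is of the same type. These works do not give the growth of the optimum in a finite pool, where controls are integer, bounded by the current population, and able to change the noise.

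We make two contributions.

- First, we identify when the square-root law survives central control and find its sharp constant (Theorem 1). The constant is the optimum of a single-copy problem in which variance is replaced by an expected cost. It gives an upper bound for every $N$.
- Second, we determine the growth when the law fails (Theorems 2 and 3), and extend the analysis to discounting (Theorem 4). For rational rewards and positive transition probabilities, the classification in Table 1 is exhaustive.

**Table 1.** Growth of the optimal Sharpe ratio under Assumptions 1 and 2, with rational rewards.

| Neutral discount factors | $\psi_N$ |
|---|---|
| At least one with $\lvert z\rvert<1$ | $(\psi_\infty+o(1))\sqrt N$ |
| All on the unit circle, largest order $m\ge1$ | $\Theta(N^{m/(2m-1)})$ |
| None, rewards not congruent (see Theorem 3) | $\Theta(N)$ |
| None, rewards congruent | at least $e^{cN}$ |

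To our knowledge, neither the question nor this classification has appeared before. Section 2 formulates the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

## 2. Problem formulations

### 2.1. Markov decision processes

Let $\mathcal M=\langle\mathcal S,\mathcal A,r,p\rangle$ be a finite MDP with action sets $\mathcal A(s)$, excess rewards $r(s,a)$ and transition probabilities $p(s'\mid s,a)$. Let $\mathcal D$ be its set of stationary deterministic policies, and let
$$k=\sum_{s}(|\mathcal A(s)|-1)$$
be the number of alternative actions.

**Assumption 1.** Every $d\in\mathcal D$ induces an irreducible aperiodic chain, some $d$ has average reward $\eta^d>0$, and $k\ge1$.

This assumption is always in force. Let $\Xi$ be the set of probability vectors $\xi$ on state-action pairs that satisfy the balance equations
$$\sum_a\xi(s',a)=\sum_{s,a}\xi(s,a)p(s'\mid s,a).$$
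It is the convex hull of the stationary state-action laws $\xi^d$, $d\in\mathcal D$ (Puterman 1994, Sections 8.8–8.9). The classification uses a second assumption.

**Assumption 2.** We have $|\mathcal S|\ge2$ and $p_{\min}:=\min p(s'\mid s,a)>0$, and $r$ is not constant.

For $f\in\mathbb C^{\mathcal S}$, let $\operatorname{Var}_{s,a}f$ be the variance of $f(s')$ when $s'\sim p(\cdot\mid s,a)$. Under Assumption 2, it is positive unless $f$ is constant.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the column of ones, $e_s$ for the unit row vectors, and $\mathcal Z$ for the real row vectors with zero sum. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal M$ and on objects fixed before $N\to\infty$. Unless stated otherwise, $N$ is sufficiently large.

### 2.2. Sharpe ratio of a pool

The *pool* $\mathcal M^N$ consists of $N$ copies of $\mathcal M$ that move independently given their actions. A policy observes all states and chooses all actions. The reward at epoch $t$ is $R_t=\sum_{i=1}^N r(s^i_t,a^i_t)$.

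**Average setting.** A *steady state* is a stationary, possibly randomized, policy of the pool together with an invariant distribution. It has mean $\eta=\mathbb ER_0$ and variance $\zeta=\operatorname{Var}R_0$. Define
$$\psi_N=\sup\{\eta/\sqrt\zeta:\ \text{steady states with }\eta>0\}.$$
This is the criterion of Ma et al. (2025) applied to $\mathcal M^N$, except that we assign the ratio $+\infty$ to a riskless positive excess reward. Independent operation of the copies gives $\psi_N\ge\psi_1\sqrt N$.

**Discounted setting.** Let $\alpha\in(0,1)$, and let the initial states be independent with law $\mu$. Define $\psi_{N,\alpha}$ as the corresponding supremum over all policies, with
$$\eta=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb ER_t,\qquad \zeta=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E(R_t-\eta)^2 .$$

### 2.3. Neutral discount factors

**Definition 1 (Neutral factor).** A complex number $z$ with $|z|\le1$ is *neutral* if there are $h\in\mathbb C^{\mathcal S}$ and $\nu\in\mathbb C$ such that
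$$h(s)+\nu=r(s,a)+z\sum_{s'}p(s'\mid s,a)h(s')\qquad\text{for all }(s,a).\tag{1}$$

For $|z|<1$, the constant $\nu$ can be absorbed into $h$, and (1) says that all policies have the same $z$-discounted value function. For example, $0$ is neutral when rewards do not depend on actions, and $1$ is neutral when all policies have the same average reward.

To compute these factors, fix a reference policy $d_0\in\mathcal D$ with transition matrix $P$, stationary law $\pi$ and reward vector $r^0$. Index the $k$ pairs $(s,a)$ with $a\ne d_0(s)$ by $j$. Define a column vector $\delta$ and a matrix $B$ by
$$\delta_j=r(s,a)-r^0(s),\qquad B_{j\cdot}=p(\cdot\mid s,a)-P_{s\cdot}\in\mathcal Z.$$
Put
$$g(z)=\big(I-z(P-\mathbf 1\pi)\big)^{-1}r^0,\qquad A(z)=\delta+zBg(z).$$
Thus $A_j(z)$ is the advantage of pair $j$ at discount factor $z$, and $xg(z)=\sum_t z^txP^tr^0$ for $x\in\mathcal Z$.

Call a real rational function *stable* if it has no pole in the closed unit disc. Its Taylor coefficients then decay geometrically. Both $g$ and $A$ are stable, since $P-\mathbf 1\pi$ has spectral radius below one.

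**Lemma 1 (Neutral polynomial).**

(a) The neutral factors are the common zeros of $A_1,\dots,A_k$ in the closed disc. In (1), $h$ equals $g(z)$ up to a constant. If $r$ is not constant, then $h$ is not constant.

(b) Suppose $A\not\equiv0$. Define the *order* of a neutral factor as its smallest multiplicity among the $A_j$. Let $q$ be a real polynomial whose zeros are exactly the neutral factors, with these orders. Then $bA=q$ for some stable row vector $b$.

*Proof.* (a) For the actions of $d_0$, equation (1) reads $(I-zP)h=r^0-\nu\mathbf 1$. One solution is $h=g(z)$, $\nu=z\pi g(z)$. The map $x\mapsto x(I-zP)$ is invertible on complex zero-sum vectors, so $h$ is unique up to a constant. Subtracting the equation for $(s,d_0(s))$ from that for $j=(s,a)$ leaves $A_j(z)=0$. If $h$ is constant, (1) makes $r$ constant.

(b) Write the $A_j$ over a common denominator with no zeros in the closed disc. The greatest common divisor of the numerators is $q\tilde q$, where $\tilde q$ has no zeros there. Apply Bézout's identity and divide by $\tilde q$. ∎

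The argument for (a), carried out modulo powers of $z-z_0$, shows that the order of a neutral factor $z_0$ does not depend on $d_0$.

## 3. Growth of the optimal Sharpe ratio

We first represent the pool as a linear system, which yields lower bounds on variance. We then show how to implement corrections with integer numbers of copies. The remaining subsections treat the possible positions of the neutral factors.

### 3.1. Linear representation

Let the row vector $X_t\in\mathbb Z^{\mathcal S}$ count the copies in each state, and let $U_t\in\mathbb Z^k$ count those using each alternative pair. An integer vector $U_t$ is *feasible* if $U_t\ge0$ and $\sum_{a\ne d_0(s)}U_t(s,a)\le X_t(s)$ for all $s$. Under every policy,
$$X_{t+1}=X_tP+U_tB+W_{t+1},\qquad R_t=X_tr^0+U_t\delta,\tag{2}$$
where
$$W_{t+1}=\sum_i\big(e_{s^i_{t+1}}-p(\cdot\mid s^i_t,a^i_t)\big)\in\mathcal Z.$$
Let $\mathcal F_t$ be generated by the states and actions up to epoch $t$. Given $\mathcal F_t$, the summands of $W_{t+1}$ are independent, bounded and centered.

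For a sequence $(x_t)_{t\ge0}$, write $\hat x=\sum_tx_tz^t$. Suppose that $D_t\in\mathcal Z$ and
$$x_0=D_0,\qquad x_{t+1}=x_tP+u_tB+D_{t+1},\qquad Y_t=x_tr^0+u_t\delta.\tag{3}$$
Then $\hat xr^0=(\hat D+z\hat uB)g$, so, as formal power series,
$$\hat Y=\hat Dg+\hat uA.\tag{4}$$

Let $\mathbb H$ be the Hilbert space of real power series with $\|f\|^2=\sum_jf_j^2<\infty$. This squared norm is also the mean of $|f|^2$ on the unit circle.

**Lemma 2 (Response to one shock).** In every steady state, there are random series $\mathsf R\in\mathbb H$ and $\mathsf U\in\mathbb H^k$ such that
$$\mathsf R=W_0g+\mathsf UA,\qquad \mathbb E\|\mathsf R\|^2\le\zeta,\qquad \mathbb E\|\mathsf U\|^2\le N^2 .$$
Moreover, the expected fractions of copies at the state-action pairs form a vector $\xi\in\Xi$, and $\eta=N\sum\xi(s,a)r(s,a)$.

*Proof.* Extend the stationary process to all integer times. Put $\Delta_jZ=\mathbb E[Z\mid\mathcal F_j]-\mathbb E[Z\mid\mathcal F_{j-1}]$, and let
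$$\mathsf R=\sum_{t\ge0}z^t\Delta_0R_t,\qquad \mathsf U=\sum_{t\ge0}z^t\Delta_0U_t.$$
We have $\Delta_0X_0=W_0$ and $\Delta_0W_t=0$ for $t\ge1$. Applying $\Delta_0$ to (2) and using (4) gives the identity. By stationarity and orthogonality,
$$\mathbb E\|\mathsf R\|^2=\sum_{t\ge0}\mathbb E(\Delta_{-t}R_0)^2\le\zeta.$$
In the same way, $\mathbb E\|\mathsf U\|^2\le\mathbb E|U_0|^2\le N^2$. The last assertion follows by taking expectations in (2). ∎

We also need an estimate for zeros on the circle. Let $q_1(z)=\prod_i(1-\omega_iz)^{m_i}$ be a real polynomial with $|\omega_i|=1$. For $T\ge2$ and $\rho=1-1/T$,
$$\big\|1-q_1(z)/q_1(\rho z)\big\|^2\le C/T.\tag{5}$$
Indeed, the function
$$1-\frac{1-\omega z}{1-\rho\omega z}=\frac{(1-\rho)\omega z}{1-\rho\omega z}$$
has modulus at most $1$ on the circle, and its mean square there is $(1-\rho)/(1+\rho)\le1/T$. Telescoping the product proves (5).

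### 3.2. Tracking a pseudo mean

Fix $\bar\xi\in\Xi$ with positive entries and mean reward $\bar\eta>0$. Such vectors approximate every $\xi^d$ with $\eta^d>0$: mix $\xi^d$ with the law of the uniformly randomized policy. Let $\bar X$ be the state marginal of $\bar\xi$, and let $\bar U$ be its restriction to the alternative pairs. Then $\bar X=\bar XP+\bar UB$.

The *nominal policy* chooses $a$ in state $s$ with probability $\bar\xi(s,a)/\bar X(s)$. Its chain is irreducible and aperiodic. Call the pool *prepared* if the states of its copies are independent and $|\mathbb EX_0-N\bar X|\le1$. From any joint state, $N$ epochs of independent nominal play prepare the pool.

The next lemma uses the pseudo mean of Xia (2016) to pass from a finite horizon to a steady state.

**Lemma 3 (Restarting).** Let $|y-N\bar\eta|\le C$. Suppose that, from every prepared pool, some policy achieves $H^{-1}\sum_{t<H}\mathbb E(R_t-y)^2\le J$. Then
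$$\psi_N\ge y\,(J+CN^3/H)^{-1/2}-1 .$$

*Proof.* Alternate $N$ epochs of preparation with $H$ epochs of the given policy. The long-run average of $\mathbb E(R_t-y)^2$ is at most $J'=J+CN^3/H$. Any limit point of the expected state-action frequencies of the pool satisfies its balance equations. It therefore defines a steady state with $\zeta+(\eta-y)^2\le J'$. Hence $\zeta\le J'$ and $\eta\ge y-\sqrt{J'}$. ∎

All our policies have the following form. Start from a prepared pool and set $D_0=X_0-N\bar X$. At epoch $t$, compute a *correction* $u_t\in\mathbb R^k$ from $D_0,\dots,D_t$. Play an integer vector $U_t$ and record the next disturbance:
$$U_t=N\bar U+u_t+E_t,\qquad D_{t+1}=W_{t+1}+E_tB.$$
Here $E_t$ is the rounding error. As long as the actions are feasible, $x_t=X_t-N\bar X$ satisfies (3), and
$$R_t=N\bar\eta+Y_t+E_t\delta.\tag{6}$$
The powers of $P$ decay geometrically on $\mathcal Z$, so
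$$|x_t|\le C\max_{j\le t}(|D_j|+|u_j|).\tag{7}$$
Since $\bar\xi$ is positive, there is a constant $\kappa>0$ such that $U_t$ is feasible whenever $|D_j|,|u_j|,|E_j|\le\kappa N$ for all $j\le t$.

Call a correction rule *safe up to $H$* if, for each $t<H$, the bounds $|D_0|,\dots,|D_t|\le\sqrt N\log N$ imply $|u_t|\le\kappa N$. We implement a safe rule as follows. Round each coordinate of $N\bar U+u_t$ to a neighboring integer, at random and without bias. At the first epoch $\tau$ with $|D_\tau|>\sqrt N\log N$, switch all copies to $d_0$. For $t>\tau$, set $D_t=0$ and continue to define $u_t$ and $Y_t$ by the rule and (3). Let $\mathcal G_t$ denote the history just before the rounding at epoch $t$.

**Lemma 4 (Implementation).** If a rule is safe up to $H\le N^3$, then for $t<H$:

(a) $\mathbb E|D_0|^2\le CN$. If $t\ge1$, then $\mathbb E[D_t\mid\mathcal G_{t-1}]=0$ and $\mathbb E[|D_t|^2\mid\mathcal G_{t-1}]\le CN$.

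(b) $\mathbb E(R_t-N\bar\eta)^2\le\mathbb EY_t^2+C$.

*Proof.* Part (a) follows from preparation, the form of $W_t$, unbiased rounding, and $\{t\le\tau\}\in\mathcal G_{t-1}$. Hoeffding's inequality gives $\mathbb P(\tau<H)\le CHe^{-c\log^2N}$. Thus the event $\{\tau\le t\}$ contributes $o(1)$ to (b). On its complement, apply (6), noting that $Y_t$ is $\mathcal G_t$-measurable and $E_t$ is bounded and conditionally centered. ∎

In particular, disturbances at different epochs are orthogonal. They remain so when each $D_t$ is multiplied by an indicator determined by earlier disturbances.

### 3.3. The square-root law

Let $\mathcal V\subseteq\mathbb H$ be the closure of $\{uA:u\in\mathbb H^k\}$. Since $A$ is bounded on the circle, polynomial vectors $u$ give the same closure. By (4), $\mathcal V$ describes the reward streams that corrections can offset. Define the quadratic form
$$\Pi(x)=\operatorname{dist}(xg,\mathcal V)^2,\qquad x\in\mathcal Z,$$
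and the *residual variances*
$$v(s,a)=\sum_{s'}p(s'\mid s,a)\,\Pi\big(e_{s'}-p(\cdot\mid s,a)\big),\qquad v^d=\sum_{s,a}\xi^d(s,a)v(s,a).$$

**Lemma 5 (Residual variance).** If $A\not\equiv0$, then $\mathcal V$ consists of the functions in $\mathbb H$ that vanish at every neutral factor in the open disc, to at least its order.

*Proof.* Write $q=q_0q_1$, where the zeros of $q_0$ lie inside the circle and $q_1$ is as in (5). The stated space is the closed subspace $q_0\mathbb H$. It contains $\mathcal V$ because $A/q_0$ is stable. Conversely, for a polynomial $f$, Lemma 1(b) gives
$$q_0f\,\frac{q_1(z)}{q_1(\rho z)}=\frac{fb}{q_1(\rho z)}\,A\in\mathcal V.$$
By (5), the left side tends to $q_0f$ as $\rho\uparrow1$. Polynomials are dense in $\mathbb H$, so $q_0\mathbb H\subseteq\mathcal V$. ∎

For instance, suppose the neutral factors $z_1,\dots,z_n$ in the open disc are simple. Minimum-norm interpolation gives $\Pi(x)=w^*G^{-1}w$, where $w_i=xg(z_i)$ and $G_{ij}=(1-z_i\bar z_j)^{-1}$. For a single simple factor $z_1$, which is necessarily real,
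$$v(s,a)=(1-z_1^2)\operatorname{Var}_{s,a}g(z_1).\tag{8}$$

**Theorem 1 (Sharp square-root law).** Define
$$\psi_\infty=\max_{d\in\mathcal D:\ \eta^d>0}\frac{\eta^d}{\sqrt{v^d}}\in(0,\infty].$$
Then $\psi_N\le\psi_\infty\sqrt N$ for every $N\ge1$, and $\psi_N/\sqrt N\to\psi_\infty$. Under Assumption 2, $\psi_\infty$ is finite if and only if some neutral factor satisfies $|z|<1$.

*Proof. Upper bound.* In Lemma 2 we have $\mathsf UA\in\mathcal V$. The summands of $W_0$ are conditionally independent and centered, so
$$\zeta\ge\mathbb E\,\Pi(W_0)=N\sum_{s,a}\xi(s,a)v(s,a).\tag{9}$$
Write $\xi$ as a convex combination $\sum_d\lambda_d\xi^d$. If $\psi_\infty<\infty$, concavity of the square root gives
$$\eta/N=\sum_d\lambda_d\eta^d\le\psi_\infty\sum_d\lambda_d\sqrt{v^d}\le\psi_\infty\sqrt{\zeta/N}.$$

*Lower bound.* Fix $\bar\xi$ and $\varepsilon>0$. For each $x$ in an orthonormal basis of $\mathcal Z$, approximate the orthogonal projection of $-xg$ onto $\mathcal V$ by $uA$ with $u$ polynomial. By linearity, we obtain a polynomial matrix $K$ such that $F=g+KA$ satisfies
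$$\|xF\|^2\le\Pi(x)+\varepsilon|x|^2,\qquad x\in\mathcal Z.$$
Write $F=\sum_jF_jz^j$. Since $|e_{s'}-p(\cdot\mid s,a)|^2\le2$, we have $\sum_j\operatorname{Var}_{s,a}F_j\le v(s,a)+2\varepsilon$.

Use the rule $\hat u=\hat DK$. It is safe up to $H=N^3$, and $\hat Y=\hat DF$. Before $\tau$, the state-action counts are $N\bar\xi+O(\sqrt N\log N)$ by (7). Hence, uniformly in $1\le t<H$ and $f\in\mathbb R^{\mathcal S}$,
$$\mathbb E(D_tf)^2\le N\sum_{s,a}\bar\xi(s,a)\operatorname{Var}_{s,a}f+o(N)|f|^2.$$
The disturbance $D_0$ contributes only $O(N)$ to $\sum_{t<H}\mathbb EY_t^2$. Orthogonality therefore gives
$$\frac1H\sum_{t<H}\mathbb EY_t^2\le N\Big(\sum_{s,a}\bar\xi(s,a)v(s,a)+2\varepsilon+o(1)\Big).$$
By Lemmas 3 and 4,
$$\liminf_{N\to\infty}\frac{\psi_N}{\sqrt N}\ge\bar\eta\Big(\sum_{s,a}\bar\xi(s,a)v(s,a)+2\varepsilon\Big)^{-1/2}.$$
Let $\varepsilon\downarrow0$ and $\bar\xi\to\xi^d$ for a maximizing $d$.

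*Finiteness.* If the open disc contains no neutral factor, Lemma 5 gives $\mathcal V=\mathbb H$, so $v=0$. If it contains a neutral factor $z$, every function in $\mathcal V$ vanishes at $z$. Cauchy–Schwarz then gives $\Pi(x)\ge(1-|z|^2)|xg(z)|^2$. By Lemma 1(a) and Assumption 2, every $v(s,a)$ is positive. ∎

In the case (8), inequality (9) is a version of Shiller's (1981) variance bound. Theorem 1 shows that, once all complex neutral factors are included, such bounds are the only obstruction at the scale $\sqrt N$.

### 3.4. Neutral factors on the unit circle

When the neutral factors lie on the circle, a shock cannot be removed, but its effect can be spread over $T$ epochs. Doing so leaves variance of order $N/T$ and requires corrections of order $\sqrt N\,T^{m-1/2}$. Since only $N$ copies are available, this suggests $T\asymp N^{1/(2m-1)}$. The next theorem confirms this scale without logarithmic loss.

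**Theorem 2 (Fractional exponents).** Under Assumption 2, suppose that neutral factors exist and all lie on the unit circle. If their largest order is $m$, then
$$\psi_N=\Theta\big(N^{m/(2m-1)}\big).$$

*Proof. Upper bound.* Take an arc of length $1/T$ centered at a neutral factor of order $m$. For large $T$, every $z$ on the arc satisfies
$$|A(z)|\le CT^{-m},\qquad \mathbb E|W_0g(z)|^2=N\sum_{s,a}\xi(s,a)\operatorname{Var}_{s,a}g(z)\ge cN.$$
The last inequality follows from Lemma 1(a) and continuity, and is uniform over steady states. In the identity $W_0g=\mathsf R-\mathsf UA$ of Lemma 2, take $L^2$ norms over the probability space and the arc. This gives
$$c\sqrt{N/T}\le\sqrt\zeta+CT^{-m}N .$$
Choose $T=MN^{1/(2m-1)}$, with the constant $M$ so large that the last term is at most half the left side. Then $\zeta\ge cN^{1-1/(2m-1)}$. Since $\eta\le CN$, the upper bound follows.

*Lower bound.* We use slow filters, as in low-gain feedback (Lin 1999). A single filter at the required scale could make the actions infeasible. We therefore pass disturbances to faster filters when the slower ones are full, in the spirit of Teel's (1992) nested saturations.

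*Step 1: the rule.* Normalize $q(z)=\prod_i(1-\omega_iz)^{m_i}$. Set $L=\lceil\sqrt{\log_2N}\rceil$. For levels $0\le\ell<L$, define
$$T_\ell=\theta\,16^{-\ell}N^{1/(2m-1)},\qquad \rho_\ell=1-1/T_\ell,\qquad \phi^\ell(z)=\frac1{q(\rho_\ell z)}=\sum_j\phi^\ell_jz^j.$$
The constant $\theta\in(0,1]$ is chosen in Step 3. Since $16^L=N^{o(1)}$, all $T_\ell$ are at least $2$. Partial fractions of $1/q$ give constants $c_{in}$ such that
$$\phi^\ell_j=\sum_i\sum_{n=0}^{m-1}c_{in}\,j^n(\rho_\ell\omega_i)^j,\qquad\text{and hence}\qquad|\phi^\ell_j|\le CT_\ell^{m-1}.\tag{10}$$
Let $C_1$ be the sum of the operator norms of the Taylor coefficients of the stable matrix $gb$. Put $\kappa'=\kappa/(4C_1)$.

> **Algorithm 1 (Cascade of corrections).** Start with loads $\Lambda^\ell_{-1}=0$. At epoch $t$:
>
> 1. Assign the epoch to the smallest level $\ell<L$ with $\Lambda^\ell_{t-1}\le\kappa'2^{-\ell}N$. If there is none, assign it to level $L$.
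> 2. Set $D^\ell_t=D_t$ at the assigned level, and $D^\ell_t=0$ at all other levels.
> 3. For $\ell<L$, set $\Lambda^\ell_t=\sup_{w\ge0}\big|\sum_{j=0}^t\phi^\ell_{w+j}D^\ell_{t-j}\big|$, where $w$ ranges over integers.
> 4. Let $u_t$ be the coefficient of $z^t$ in $-\sum_{\ell<L}\phi^\ell\hat D^\ell gb$.

The load is the largest present or future output of a filter if it receives no further input. Disturbances assigned to level $L$ are left uncorrected.

*Step 2: safety.* By (10),
$$\Lambda^\ell_t\le\Lambda^\ell_{t-1}+CT_0^{m-1}|D^\ell_t|.$$
A level receives input only when its load is at most its threshold. If all disturbances so far have norm at most $\sqrt N\log N$, induction therefore gives
$$\Lambda^\ell_t\le\kappa'2^{-\ell}N+CT_0^{m-1}\sqrt N\log N.$$
Since $(m-1)/(2m-1)<1/2$,
$$|u_t|\le C_1\sum_{\ell<L}\max_{j\le t}\Lambda^\ell_j\le\kappa N/2+o(N).$$
Thus the rule is safe up to $H=N^3$.

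*Step 3: fast levels are rarely used.* Let $\chi_\ell$ be the maximum, over $t<H$, of the probability that epoch $t$ is assigned to a level at least $\ell$. The assignment depends only on earlier disturbances. By Lemma 4(a), the vectors $D^\ell_t$ are orthogonal in $t$, and $\mathbb E|D^\ell_t|^2\le CN\chi_\ell$.

Insert (10) in the definition of the load and expand $(w+j)^n$. Using $w^n\rho_\ell^w\le CT_\ell^n$ for $n<m$, we obtain
$$\Lambda^\ell_t\le C\sum_i\sum_{n=0}^{m-1}T_\ell^{m-1-n}\Big|\sum_{j=0}^tj^n(\rho_\ell\omega_i)^jD^\ell_{t-j}\Big|.$$
Orthogonality and $\sum_jj^{2n}\rho_\ell^{2j}\le CT_\ell^{2n+1}$ now give
$$\mathbb E(\Lambda^\ell_t)^2\le C_2N\chi_\ell T_\ell^{2m-1}\le C_2\,\theta\,16^{-\ell}N^2\chi_\ell,$$
where $C_2$ does not depend on $\theta$, $\ell$ or $t$. Choose $\theta=\min\{1,\kappa'^2/(4C_2)\}$. Markov's inequality yields $\chi_{\ell+1}\le4^{-\ell-1}\chi_\ell$. As $\chi_0=1$, it follows that
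$$\chi_\ell\le2^{-\ell^2},\qquad \chi_L\le1/N.$$

*Step 4: variance.* By (4) and $bA=q$,
$$\hat Y=\sum_{\ell<L}(1-q\phi^\ell)\hat D^\ell g+\hat D^Lg.$$
Apply (5) and orthogonality within each level, and the triangle inequality across levels:
$$\sqrt{\mathbb EY_t^2}\le C\sum_{\ell<L}\sqrt{\frac{N\chi_\ell}{T_\ell}}+C\sqrt{N\chi_L}\le C\sqrt{\frac N{T_0}}\sum_{\ell\ge0}4^\ell2^{-\ell^2/2}+C.$$
The series converges, so $\mathbb EY_t^2\le CN^{1-1/(2m-1)}$. Lemmas 3 and 4 complete the proof. ∎

**Proposition 1 (Every exponent occurs).** For each real polynomial $Q=\sum_{j=0}^nQ_jz^j$ of degree $n\ge1$, there is an MDP satisfying Assumptions 1 and 2 with $n+1$ states, $k=1$ and $A=Q$. In particular, $Q=(1-z)^m$ realizes the exponent $m/(2m-1)$ with rational data.

*Proof.* Take states $0,\dots,n$. Let $\mathbf u$ be the uniform law and $\epsilon=1/(n+2)$. Under the reference policy, states $0$ and $n$ have transition law $\mathbf u$, and each state $1\le j<n$ has law $\mathbf u+\epsilon(e_{j+1}-e_0)$. The only alternative action is at state $0$ and has law $\mathbf u+\epsilon(e_1-e_0)$. All probabilities are positive. We have $BP^{j-1}=\epsilon^j(e_j-e_0)$ for $1\le j\le n$, and $BP^n=0$.

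Give the two actions at state $0$ the rewards $M$ and $M+Q_0$, and give state $j\ge1$ the reward $M+Q_j\epsilon^{-j}$. Then $A=\delta+\sum_{j\ge1}z^jBP^{j-1}r^0=Q$. A large $M$ makes all rewards positive. ∎

### 3.5. No neutral factor

Without a neutral factor, only integrality limits the Sharpe ratio at polynomial scales. In this case $\delta=A(0)\ne0$. If the rewards are rational, the entries of $\delta$ generate a group $\gamma\mathbb Z$ with $\gamma>0$. Call the rewards *congruent* if they all lie in one coset of this group.

**Theorem 3 (Linear and faster growth).** Let Assumption 2 hold.

(i) If there is no neutral factor, then $\psi_N\ge cN$.

(ii) If, in addition, the rewards are rational, then $\psi_N\ge e^{cN}$ (possibly $\psi_N=\infty$) when they are congruent, and $\psi_N=\Theta(N)$ otherwise.

(iii) Fix the transition probabilities and suppose $k\ge2$. For Lebesgue-almost every reward function satisfying the assumptions, there is no neutral factor and $\psi_N=N^{k+o(1)}$.

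*Proof.* We first establish two bounds.

For distinct states $s,s'$, put $\vartheta=r^0(s)-r^0(s')$. Every steady state satisfies
$$\zeta\ge\frac{p_{\min}}2\min\big\{(\vartheta+n\delta)^2:\ n\in\mathbb Z^k,\ \max_j|n_j|\le N\big\}.\tag{11}$$
To see this, condition on $\mathcal F_{-1}$ and on the states of copies $2,\dots,N$ at epoch $0$. Copy $1$ is in each of $s,s'$ with probability at least $p_{\min}$. By (2), any total rewards $R,R'$ available in these two joint states differ by some $\vartheta+n\delta$ as in (11). Now use $(R-\eta)^2+(R'-\eta)^2\ge(R-R')^2/2$.

Next, suppose there is no neutral factor, so that we may take $q=1$. The rule $\hat u=-\hat Dgb$ gives $\hat Y=0$ for any rounding errors. Thus $R_t=N\bar\eta+E_t\delta$. Suppose that, for some $y=N\bar\eta+O(1)$, we can always round so that $|R_t-y|\le\varepsilon_N$, with $|E_t|=o(N)$ uniformly.

Follow this rule until $|D_0|$ or some $|W_t|$ exceeds $\kappa''N$, and then switch to $d_0$. Since $gb$ is stable, a sufficiently small constant $\kappa''$ ensures feasibility before the switch. By Hoeffding's inequality, the switch has probability at most $e^{-2c_0N}$ per epoch, for some $c_0>0$. Lemma 3 with $H=\lceil e^{c_0N}\rceil$ gives
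$$\psi_N\ge cN\big(\varepsilon_N^2+CN^3e^{-c_0N}\big)^{-1/2}-1.\tag{12}$$

(i) Round down and take $y=N\bar\eta$. Then $\varepsilon_N\le C$ in (12).

(ii) If the rewards are not congruent, then $\vartheta\notin\gamma\mathbb Z$ for some pair of states. Hence (11) gives $\zeta\ge c$, and $\psi_N\le CN$.

If they are congruent, then $X_tr^0+U\delta$ lies in one fixed coset of $\gamma\mathbb Z$ for every joint state and every $U\in\mathbb Z^k$. Choose $y$ in this coset within $\gamma$ of $N\bar\eta$, and fix $n_0\in\mathbb Z^k$ with $n_0\delta=\gamma$. After rounding down, the reward differs from $y$ by a bounded multiple of $\gamma$. Adding a bounded integer multiple of $n_0$ removes this difference. Thus (12) holds with $\varepsilon_N=0$.

(iii) Use $(r^0,\delta)$ as coordinates for the rewards, and fix $r^0$ with $\vartheta\ne0$. The function $g$ does not depend on $\delta$. If $\delta_1\ne0$, then $A_1$ has finitely many zeros in the disc, and $A_2$ vanishes at one of them for only finitely many values of $\delta_2$. So almost every $\delta$ gives no neutral factor.

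The rest is a standard transference argument (see Cassels 1957). Fix $0<\varepsilon<1/k$. For $w\in\{0,\vartheta\}$ and $n\in\mathbb Z^k\setminus\{0\}$, the vectors $\delta$ in a fixed ball with $|w+n\delta|<|n|^{1-k-\varepsilon}$ form a set of measure $O(|n|^{-k-\varepsilon})$. These bounds are summable. By Borel–Cantelli, almost every $\delta$ admits a constant $c$ with
$$|w+n\delta|\ge c|n|^{1-k-\varepsilon}\qquad(w\in\{0,\vartheta\},\ n\ne0).\tag{13}$$
Together with (11), this gives $\psi_N\le CN^{k+\varepsilon}$.

For the reverse bound, let $M=N^{1-k\varepsilon}$ and consider the norm
$$\|x\|_M=\max\{|x|/M,\ M^{k-1}|x\delta|\}$$
on $\mathbb R^k$. Its unit ball has volume at least $c$. By (13), every nonzero integer vector has norm at least $cM^{-\varepsilon}$. Minkowski's second theorem states that the product of the successive minima of $\mathbb Z^k$, times the volume of the unit ball, is at most $2^k$. Hence there are $k$ independent integer vectors of norm at most $CM^{(k-1)\varepsilon}$. Rounding coordinates in this basis gives
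$$|E_t|\le CM^{1+(k-1)\varepsilon}=o(N),\qquad |E_t\delta|\le CM^{-(k-1)(1-\varepsilon)}.$$
Apply (12) with $y=N\bar\eta$, and let $\varepsilon\downarrow0$ along a sequence. ∎

### 3.6. Discounted setting

Under discounting, corrections may grow for a while before their infeasibility becomes costly. This moves the critical circle to radius $\sqrt\alpha$. Let $\varrho$ be the smallest modulus of a neutral factor, with $\varrho=1$ if there is none. For $0<x<1$, put
$$\beta(x)=\frac{\log\alpha}{4\log x}.$$

**Theorem 4 (A continuum of exponents).** Let Assumption 2 hold, and let the initial law be $\mu=\bar X$ for some $\bar\xi$ as in Section 3.2. Then
$$\psi_{N,\alpha}=\begin{cases}N^{1/2+o(1)},&\varrho\le\alpha^{1/2},\\ N^{\beta(\varrho)+o(1)},&\alpha^{1/2}<\varrho\le\alpha^{1/4},\end{cases}$$
and $\psi_{N,\alpha}\ge cN$ if $\varrho>\alpha^{1/4}$.

*Proof. Upper bounds.* Take a neutral $z$ with $|z|=\varrho<1$, and let $h$ solve (1) with $\nu=0$. Sum (1) over the copies and iterate. Under any policy, with $\mathbf s_0$ the initial joint state,
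$$X_0h=\sum_{t<T}z^t\,\mathbb E[R_t\mid\mathbf s_0]+z^T\,\mathbb E[X_Th\mid\mathbf s_0].$$
The left side has variance at least $cN$, while $\operatorname{Var}R_t\le\zeta/((1-\alpha)\alpha^t)$. Taking standard deviations gives
$$c\sqrt N\le C\sqrt\zeta\sum_{t<T}(\varrho/\sqrt\alpha)^t+C\varrho^TN.$$
Choose the least $T\ge1$ for which the last term is at most half the left side. Then $T=O(\log N)$. If $\varrho\le\sqrt\alpha$, it follows that $\zeta\ge cN/\log^2N$. Otherwise, $\varrho^T\asymp N^{-1/2}$ and $\alpha^{T/2}\asymp N^{-\beta(\varrho)}$, so $\sqrt\zeta\ge cN^{1-\beta(\varrho)}$.

*Lower bounds.* Independent nominal play gives $\psi_{N,\alpha}\ge c\sqrt N$. If $\varrho>\sqrt\alpha$, fix $x\in(\sqrt\alpha,\varrho)$ and use $\hat u=-\hat Dgb/q$, so that $\hat Y=0$. The Taylor coefficients of $gb/q$ are $O(x^{-t})$. The rule is therefore safe up to the largest $H$ with $x^{-H}\le\sqrt N/\log^2N$. Use $d_0$ from epoch $H$ onward. By Lemma 4,
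$$\zeta+(\eta-N\bar\eta)^2\le C+CN^2\alpha^H=C+N^{2-2\beta(x)+o(1)}.$$
If $\varrho\le\alpha^{1/4}$, let $x\uparrow\varrho$. If $\varrho>\alpha^{1/4}$, choose $x$ with $\beta(x)>1$. ∎

## 4. Numerical examples

The following values are calculated from the theorems; no simulation is involved.

**An action that is useless in isolation.** Consider states $0$ and $1$ with rewards $0$ and $1$. Each state switches to the other with probability $\epsilon\in(0,1/3]$. An alternative action in state $1$ doubles its switching probability. For one copy, this action lowers the Sharpe ratio from $1$ to $1/\sqrt2$, so $\psi_1=1$.

Here $A(z)=-\epsilon z/(1-(1-2\epsilon)z)$, and the only neutral factor is the simple zero at $0$. By (8), the reference policy has $v^d=\epsilon(1-\epsilon)$. The other policy has a smaller mean and no smaller residual variance. Therefore
$$\lim_{N\to\infty}\frac{\psi_N}{\sqrt N}=\frac1{2\sqrt{\epsilon(1-\epsilon)}}.$$
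Central control can thus gain an arbitrarily large factor even when the square-root law holds.

**Four regimes with the same transitions.** Take the MDP of Proposition 1 with $n=2$. Let $r_0,r_0'$ be the two rewards at state $0$, and let $r_1,r_2$ be the other rewards. Then
$$A(z)=(r_0'-r_0)+\tfrac14(r_1-r_0)z+\tfrac1{16}(r_2-r_0)z^2.$$
Table 2 shows that unit changes in the rewards move the pool between regimes. In its first row, $\psi_1\approx1.343$ and $\psi_\infty\approx2.564$.

**Table 2.** A three-state MDP with four reward functions.

| $(r_0,r_0',r_1,r_2)$ | Neutral factors | $\psi_N$ |
|---|---|---|
| $(10,11,2,25)$ | $4/5$ | $\sim\frac{163}{3\sqrt{449}}\sqrt N$ |
| $(10,11,2,26)$ | $1$, of order two | $\Theta(N^{2/3})$ |
| $(10,11,3,26)$ | $(7\pm i\sqrt{15})/8$ | $\Theta(N)$ |
| $(10,11,3,25)$ | none | at least $e^{cN}$ |

**The example of Ma et al. (2025, Section 4).** This MDP has $\psi_1=\sqrt{98}$ and $p_{\min}=0.2$. Two actions in its second state have the same transition law and rewards $2$ and $0$, so (1) has no solution. The rewards are integers and $\gamma=1$, so Theorem 3(ii) gives exponential growth.

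The total reward is at least $5N$ when all copies are in the first state, and at most $4N$ when all are in the third. Each event has probability at least $5^{-N}$, so $\zeta\ge5^{-N}N^2/2$. Hence $\psi_N=e^{\Theta(N)}$, whereas running the optimal single-copy policy on each copy gives $\sqrt{98N}$.

## 5. Summary and outlook

The benefit of pooling independent MDPs is governed by the common zeros of the advantage functions of one copy, viewed as functions of a complex discount factor. A zero inside the unit disc enforces the square-root law, with an explicit sharp constant. Zeros on the circle give the exponents $1,\frac23,\frac35,\dots$. Without zeros, the arithmetic of the rewards determines the growth. For rational data, the regime is found from one polynomial greatest common divisor, the location of its roots, and a congruence test.

The faster regimes rely on the reward being a function of the state and action. Independent reward noise of fixed positive variance would force $\zeta\ge cN$.

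We have not determined the leading constants in Theorem 2, the exponential rate in Theorem 3, or the exact discounted growth when $\varrho>\alpha^{1/4}$. The limit formula of Theorem 1 allows zero transition probabilities, but the finer classification in that case remains open.
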